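# Induction Heads Extrapolate N-Grams: One Head per Order of Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An induction head that matches contexts of length $k$ exactly needs a prompt exponentially long in $k$. Soft matching smooths its estimate, but it has been unclear whether softness can remove this cost. We show that it can, and that the number of heads decides when. Consider order-$k$ Markov chains whose contexts have a product stationary law and whose transition rules combine interactions among at most $d$ unknown lags each. A two-layer attention-only transformer with $d$ soft induction heads learns all such chains in context from a prompt polynomial in $k$. With $d-1$ heads and arbitrary label-symmetric weights, the error stays above a constant until the prompt has length $e^{\Omega(k)}$, on a vocabulary of polynomial size. Exact counting needs nearly $k^{d-1}$ count tables to match the $d$ soft heads. The mechanism is extrapolation: diffuse heads, combined with alternating signs, reconstruct the prediction of an exact match that never occurs. It extends to weakly dependent chains of unbounded degree, where the best error of $H$ heads is $e^{-\Theta(H)}$.

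## 1 Introduction

Induction heads predict a token by finding earlier occurrences of the current context and copying what followed (Olsson et al., 2022). On Markov chains they are usually analyzed as counters of $k$-grams (Edelman et al., 2024; Nichani et al., 2024; Rajaraman et al., 2024). A counter needs about $|V|^k$ tokens over a vocabulary $V$, even when only two of the $k$ lags matter. The weights can select the relevant lags if all tasks share them (Chen et al., 2024b), but this does not help when the lags change from prompt to prompt.

D'Angelo et al. (2026) showed that a head at finite attention scale also uses partial matches, including non-contiguous ones, and so interpolates between $n$-gram models. They interpret this as regularization. We ask about its limits:

*Can soft matching learn sources that are out of reach of counting, and if so, which ones?*

**Contributions.** We identify the number of induction heads with the order of interaction that can be learned from a subexponential prompt.

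- **Extrapolation.** One fixed circuit with $H$ soft heads competes with the best degree-$H$ approximation of every noisy chain with product-distributed contexts, at prompt length $k^{O(H)}$ (Theorem 3.1).
- **A sharp threshold.** No circuit with $H$ heads learns all such chains on $H+1$ unknown lags from a prompt shorter than $e^{k/3000}$ (Theorem 3.2). The weights may have any size. Removing one head can therefore turn a polynomial prompt length into an exponential one.
- **Softness is essential.** Replacing $d$ soft heads by exact-match counts takes $\Omega((k/\log k)^{d-1})$ patterns (Proposition 4.1).
- **Dependent contexts.** For weakly dependent chains, and for chains with one unknown lag, $O(\log(1/\varepsilon))$ heads reach error $\varepsilon$ at polynomial length. This order is optimal for the first class (Section 5).

## 2 Preliminaries

Tokens $x_1,\dots,x_T$ lie in a finite vocabulary $V$ and are identified with one-hot vectors. The context of position $j$ is $y^{(j)}=(x_{j-1},\dots,x_{j-k})$, indexed by lag. The current context is $u=y^{(T+1)}$. We fix a reference law $p$ on $V$ with smallest entry $p_{\min}>0$. The letters $C,c$ denote positive absolute constants.

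### 2.1 Induction Circuits

We use the two-layer disentangled transformer of D'Angelo et al. (2026). Its first layer has $k$ copying heads and produces the stream $z_j=(x_j,\dots,x_{j-k})$ for $j>k$. For $j\le k$, the blocks of $z_j$ are averages of the tokens seen so far. A BOS token with uniform embedding is optional. The second layer has $H$ heads, and the model computes

$$\mathcal A^{(h)}_j\propto\exp\big(z_T^\top W^{(h)}z_j+\mathrm{PE}^{(h)}_{T-j}\big),\qquad s=W_O\Big(z_T,\ \sum_j\mathcal A^{(1)}_jz_j,\ \dots,\ \sum_j\mathcal A^{(H)}_jz_j\Big)\in\mathbb R^V .$$

The positional terms lie in $[-\infty,\infty)$. A link turns $s$ into a distribution $\mathcal T$. We allow any link for which $s(v)\le s(v')$ implies $\mathcal T(v)\le\mathcal T(v')$, such as the softmax or the normalized positive part.

**Definition 2.1 (Circuit).** An *$H$-head circuit* is such a model in which every $|V|\times|V|$ block of $W^{(h)}$ and $W_O$ commutes with the permutations of $V$ that preserve $p$.

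The weights are otherwise arbitrary and may depend on $k$, $T$ and $p$. The soft context-matching estimator of D'Angelo et al. (2026) is a one-head circuit. They also show that gradient flow preserves this kind of symmetry on symmetric tasks.

### 2.2 In-Context Learning of Markov Chains

A task is a kernel $\pi_y(m)=\mathbb P(x_j=m\mid y^{(j)}=y)$, and the prompt is a stationary sample from it. We write $\tau$ for the $1/4$-mixing time of the windows $(x_{j-k},\dots,x_j)$. The risk is

$$\mathrm{Risk}_T(\mathcal T,\pi)=\mathbb E\,\mathrm{TV}(\mathcal T,\pi_u).$$

Bounds on the risk transfer to the logarithmic loss. Lower bounds transfer by Pinsker's inequality. For upper bounds, mix in a fraction $\varepsilon$ of the uniform law and use $\mathrm{KL}(\pi\|q)\le \mathrm{TV}(\pi,q)(1+\log(1/\min q))$.

**Definition 2.2 (Balanced chains).** A chain is *balanced* if $p^{\otimes k}$ is stationary for its contexts, that is, if averaging $\pi_y$ over $y_k\sim p$ gives $p$. It is *$\delta$-noisy* if $\pi_y\ge\delta p$ for all $y$.

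For uniform $p$, balance says that the usual uniform initialization is stationary. Examples are the recurrences $x_t=x_{t-k}+G(x_{t-1},\dots,x_{t-k+1})+\text{noise}$ over a finite abelian group, with $G$ arbitrary.

A chain has *degree at most $d$* if $y\mapsto\pi_y$ is a sum of functions of at most $d$ lags each. Let $\pi=\sum_j\pi^{=j}$ be the orthogonal decomposition by degree in $L^2(p^{\otimes k})$. Resampling each coordinate from $p$ with probability $1-\rho$ multiplies $\pi^{=j}$ by $\rho^j$ (O'Donnell, 2014, Chapter 8). The distance to degree $H$ is

$$\mathrm{tail}_H(\pi)^2=\sum_{j>H}\sum_{m\in V}\frac{\mathbb E_{y\sim p^{\otimes k}}\,\pi^{=j}_y(m)^2}{p(m)} .$$

## 3 Induction Heads as Extrapolators

We state matching upper and lower bounds and then prove them in that order. Four auxiliary lemmas are proved in Appendix C.

### 3.1 Main Result

**Theorem 3.1 ($H$ heads learn degree $H$).** For all $p$, $k$, $H\ge1$ and $T\ge8k$, there is an $H$-head circuit such that every balanced $\delta$-noisy chain, $0<\delta<1$, satisfies

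$$\mathrm{Risk}_T\le\frac12\,\mathrm{tail}_H(\pi)+C\Big(\frac{36k}{p_{\min}}\Big)^{H/2}\sqrt{\frac{\tau|V|}{T}},\qquad \tau\le1+k\Big\lceil\frac1\delta\log\Big(8k\log\frac1{p_{\min}}\Big)\Big\rceil .$$

For fixed $V,p,d,\delta$, it follows that $d$ heads learn all degree-$d$ chains to error $\varepsilon$ from $O(k^{d+1}\log k/\varepsilon^2)$ tokens.

The tail term also covers rules of unbounded degree. Take a binary recurrence whose feedback $G$ is a constant-depth Boolean circuit of polynomial size. The Fourier weight of $G$ above degree $\mathrm{polylog}(k/\varepsilon)$ is at most $\varepsilon^2$ (Linial et al., 1993). Polylogarithmically many heads and a quasi-polynomial prompt then suffice.

The lower bound uses a vocabulary with two frequent tokens and $Q$ pairs of rare ones:

$$V_Q=\{+1,-1\}\cup([Q]\times\{\pm1\}),\qquad p(\pm1)=\tfrac14,\qquad p(a,b)=\tfrac1{4Q}.$$

**Theorem 3.2 ($H$ heads do not learn $H+1$ lags).** Let $k$ exceed an absolute constant, and let $1\le H\le k/600$, $Q\ge k^4H$ and $0<\lambda\le\frac12$. There is a prior over balanced chains on $V_Q$, each depending on at most $H+1$ lags and satisfying $|\pi_y(m)/p(m)-1|\le\lambda$, such that every $H$-head circuit has

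$$\mathbb E_\pi\,\mathrm{Risk}_T\ge\lambda c^H\qquad\text{whenever } k<T\le e^{k/3000}.$$

**Corollary 3.3 (Head threshold).** Fix $d\ge2$ and a sufficiently small $\varepsilon>0$, and let $k$ be large. Consider the balanced $\frac12$-noisy chains of degree at most $d$ on $V_{k^5}$. With $d$ heads, worst-case risk $\varepsilon$ is attained at $T=k^{O(d)}$. With $d-1$ heads, it requires $T>e^{k/3000}$.

### 3.2 Proof of Theorem 3.1

#### 3.2.1 Layer 2: Diffuse Matching

For $\rho\in[0,1)$, let a head give the score $\beta(v)=\log\big(1+\frac{\rho}{(1-\rho)p(v)}\big)$ to each lag at which $y^{(j)}$ and $u$ both contain $v$. This is the shifted block matrix of D'Angelo et al. (2026) with blocks $\mathrm{diag}(\beta(v))$. For uniform $p$ it is exactly their matrix. Mask all keys outside $k<j\le T/2$. The attention weight of an unmasked key with context $y$ is then proportional to

$$w_\rho(y)=\prod_{r=1}^k\Big(1-\rho+\rho\,\frac{\mathbb 1\{y_r=u_r\}}{p(u_r)}\Big).$$

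Let $\hat q_\rho$ be the first block of the head's output, the weighted average of successor tokens. With $y$ drawn from the stationary law, its population version is

$$F_u(\rho)=\frac{\mathbb E_y[w_\rho(y)\,\pi_y]}{\mathbb E_y[w_\rho(y)]}. \tag{1}$$

The target is $F_u(1)=\pi_u$, which corresponds to exact matching. We estimate $F_u$ only at small $\rho$.

**Lemma 3.4 (Estimation).** For any chain with mixing time $\tau$, if $T\ge8k$ and $\mathbb E_yw_\rho^2\le3(\mathbb E_yw_\rho)^2$ for all $u$, then $\mathbb E\|\hat q_\rho-F_u(\rho)\|_1\le C\sqrt{\tau|V|/T}$.

**Lemma 3.5 (Mixing).** Every balanced $\delta$-noisy chain satisfies the bound on $\tau$ in Theorem 3.1.

For a balanced chain, $\mathbb E_yw_\rho=1$ and $\mathbb E_yw_\rho^2\le(1+\rho^2/p_{\min})^k$. Lemma 3.4 therefore applies for $\rho\le\rho_*:=\sqrt{p_{\min}/k}$. Under the law $w_\rho\,p^{\otimes k}$, each coordinate equals $u_r$ with probability $\rho$ and is otherwise drawn from $p$. Hence

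$$F_u(\rho)=\sum_{j\ge0}\rho^j\pi_u^{=j},\qquad F_u(0)=p. \tag{2}$$

#### 3.2.2 Output Layer: Extrapolation

For $0\le h\le H$, set

$$\rho_h=\frac{h\rho_*}{H},\qquad c_h=\prod_{i\ne h}\frac{1-\rho_i}{\rho_h-\rho_i},\qquad s=c_0\,p+\sum_{h=1}^Hc_h\,\hat q_{\rho_h}.$$

The term $c_0p$ is produced by the block $c_0p\mathbf 1^\top$ acting on $x_T$, so this is an $H$-head circuit. The $c_h$ are the Lagrange weights for evaluation at $\rho=1$. They alternate in sign, sum to one, and satisfy

$$\sum_h|c_h|\le\frac{(2H/\rho_*)^H}{H!}\le\Big(\frac6{\rho_*}\Big)^H. \tag{3}$$

Let $m_j=\sum_hc_h\rho_h^j$, so that $m_j=1$ for $j\le H$. For $j>H$, the divided-difference formula for the interpolation error gives

$$1-m_j=\prod_h(1-\rho_h)\sum_{i_0+\dots+i_H\le j-H-1}\rho_0^{i_0}\cdots\rho_H^{i_H}.$$

This lies in $[0,1]$, because the unrestricted sum equals $\prod_h(1-\rho_h)^{-1}$. By (2), Cauchy–Schwarz and orthogonality,

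$$\mathbb E\Big\|\pi_u-\sum_hc_hF_u(\rho_h)\Big\|_1=\mathbb E\Big\|\sum_{j>H}(1-m_j)\pi_u^{=j}\Big\|_1\le\mathrm{tail}_H(\pi).$$

Take $\mathcal T=s^+/\|s^+\|_1$. The entries of $s$ sum to one, so $\mathcal T\le s^+$ and

$$\mathrm{TV}(\mathcal T,\pi_u)\le\sum_m(s(m)-\pi_u(m))^+=\tfrac12\|s-\pi_u\|_1 .$$

Combining this with (3) and Lemmas 3.4 and 3.5 proves the theorem. ∎

### 3.3 Proof of Theorem 3.2

Each head weights contexts by a product over lags, so a finite difference at one lag cancels it. We choose the relevant lags so that all diffuse heads cancel at once. We then show that sharp heads carry no usable signal at subexponential length.

#### 3.3.1 The Prior

Put $n=H$; Section 4 reuses the argument with another $n$. Let $\sigma(\pm1)=\pm1$, and let $\sigma=0$ on rare tokens. Draw a uniformly random tuple $R=(r_1,\dots,r_n)$ of distinct lags in $[k-1]$. For $\omega\in\{\pm1\}^n$, define

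$$\chi_\omega(y)=\sigma(y_k)\,\mathbb 1\{y_R=\omega\},\qquad \mathcal F_R=\{\lambda(\eta\chi_{\mathbf 1}\pm\chi_\omega):\omega\ne\mathbf 1\}.$$

Here $\eta=c_*/(4B)$, where $B=10^{6n}$ and $c_*$ is the constant of Lemma 3.6 below. Draw rules $f_1,\dots,f_Q$ independently and uniformly from $\mathcal F_R$, and set

$$\pi_y(\pm1)=\frac14,\qquad \pi_y(a,b)=\frac{1+bf_a(y)}{4Q}.$$

We have $|f_a|\le\lambda$, and the factor $\sigma(y_k)$ makes the chain balanced.

Call $a$ the *class* and $b$ the *sign* of the rare token $(a,b)$. The stationary chain can be generated from i.i.d. *seeds*. The seed at time $t$ specifies either a frequent token or a class, together with a uniform variable used to draw the sign. The rules ignore classes and signs, so $x_t$ is a function of the seeds at times $t-k,\dots,t$.

#### 3.3.2 Reduction to a Weighted Sum

Let $\mathcal U$ be the set of classes absent from both the first $k$ and the last $k+1$ tokens. Then $|\mathcal U|\ge Q/2$. Put $q=1/|\mathcal U|$. Call the tokens of these classes *hidden*, and let $J$ be the set of their positions.

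Let $\mathcal G$ be generated by $R$ and by the prompt with every hidden token replaced by $*$. Given $\mathcal G$:

- the rules $f_a$, $a\in\mathcal U$, are independent and uniform on $\mathcal F_R$;
- the classes $a_t$, $t\in J$, are independent of them and i.i.d. uniform on $\mathcal U$;
- given both, the signs $b_t$ are independent with means $f_{a_t}(y^{(t)})$.

For $j>k$, the attention weights have the form

$$\mathcal A_j^{(h)}=Z_h^{-1}\exp\big(\mathrm{PE}^{(h)}_{T-j}\big)\prod_{r=0}^kw_{h,r}(x_{j-r}), \tag{4}$$

where the positive functions $w_{h,r}$ are determined by $z_T$. By symmetry, each $w_{h,r}$ is constant on hidden tokens. All attention weights are therefore $\mathcal G$-measurable.

Symmetry also forces each block $O$ of $W_O$ to satisfy $(v-v')^\top O=c_O(v-v')^\top$ for all rare $v,v'$, with a single scalar $c_O$. So there are scalars $c_{h,i}$ such that, for $a\in\mathcal U$,

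$$D_a:=s(a,1)-s(a,-1)=\sum_{t\in J}W_t\,\mathbb 1\{a_t=a\}\,b_t,\qquad W_t=\sum_{h=1}^H\sum_{i=0}^kc_{h,i}\,\mathcal A^{(h)}_{t+i}, \tag{5}$$

with $\mathcal A_j^{(h)}=0$ for $j>T$.

Say that the circuit *fails* if some $f\in\mathcal F_R$ has $\mathbb P(D_a\le0\mid\mathcal G,f_a=f)\ge c_*$. This event is $\mathcal G$-measurable and does not depend on the choice of $a\in\mathcal U$. Write $W^\circ=W\mathbb 1\{|W|\le1\}$.

**Lemma 3.6 (Wrong sign).** There is an absolute $c_*\in(0,\frac14]$ with the following property. Let $q\le\frac12$, and let $I_t\sim\mathrm{Bernoulli}(q)$ and $b_t\in\{\pm1\}$ be independent, with $|\mathbb Eb_t|\le\frac12$. If real numbers $W_t$ satisfy $q\sum_t\min(W_t^2,1)=1$ and $q\sum_tW_t^\circ\,\mathbb Eb_t\le c_*$, then $\mathbb P(\sum_tW_tI_tb_t\le0)\ge c_*$.

If at most $1/q$ of the $W_t$ are nonzero, then $D_a=0$ with probability at least $\frac14$, and the circuit fails. Otherwise, multiply the $W_t$ by a positive number so that

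$$q\sum_{t\in J}\min(W_t^2,1)=1,\qquad\text{and put}\qquad \hat\nu(f)=q\sum_{t\in J}W_t^\circ f(y^{(t)}). \tag{6}$$

By Lemma 3.6, the circuit fails if $\hat\nu(f)\le c_*$ for some $f\in\mathcal F_R$.

#### 3.3.3 From the Prompt to the Population

Condition on the chain and on the seeds at times $\le k$ and $\ge T-2k$. This fixes $\mathcal U$ and all $w_{h,r}$.

Call $t$ *interior* if $4k\le t\le T-4k$. For interior $t\in J$, equations (4) and (5) give $W_t=W(t,y^{(t)},y')$ with $y'=(x_{t+1},\dots,x_{t+k})$. The function $W$ lies in a fixed linear space $\mathcal W$ of dimension at most $H$, obtained by letting the numbers $Z_h^{-1}$ range over $\mathbb R$.

Define a measure $\mathfrak m$ on triples $(t,y,y')$. It gives each interior $t$ mass $1/(2Q)$, distributed as the stationary law of $(y^{(t)},y')$ given that $x_t$ is rare. Under this law $y\sim p^{\otimes k}$, and $y'$ depends on $y$ only through $y_1,\dots,y_{k-1}$. Thus swapping $\pm1$ at lag $k$ preserves $\mathfrak m$, and swapping $\pm1$ at any lag preserves its $(t,y)$-marginal. Put

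$$\mathcal E(W)=\int\min(W^2,1)\,d\mathfrak m,\qquad \nu_W(f)=\int W^\circ f\,d\mathfrak m .$$

**Lemma 3.7 (Uniform concentration).** Suppose that $Q\ge k^4H$, $\log H\le\sqrt k$, $T\le e^k$ and $k$ is large. With conditional probability at least $\frac12$, the following holds for all $W\in\mathcal W$ and all $\omega$. The two sums in (6), restricted to interior $t$ and with $f=\chi_\omega$, are within $(1+\sqrt{\mathcal E(W)})/10$ of $\mathcal E(W)$ and $\nu_W(\chi_\omega)$, respectively.

The remaining positions contribute at most $8kq$. On this event, the normalized weights therefore satisfy

$$\mathcal E(W)\le2,\qquad|\hat\nu(\chi_\omega)-\nu_W(\chi_\omega)|\le1\quad\text{for all }\omega. \tag{7}$$

#### 3.3.4 Eliminating the Heads

Let $\mu_{h,r}=w_{h,r}(-1)/w_{h,r}(+1)$ and $S_h=\{r\in[k-1]:\mu_{h,r}<1/12\}$. Call head $h$ *sharp* if $|S_h|\ge k/10$, and *diffuse* otherwise. Let $G$ be the event that $u_k=+1$, $u_R=\mathbf 1$, and $r_h\notin S_h$ for every diffuse head $h$.

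Under each chain, the law of $z_T$ dominates $\frac12p^{\otimes(k+1)}$. Under the product law, with probability at least $\frac15$, we have $u_k=+1$ and at least $k/5$ other lags with $u_r=+1$. Each successive $r_h$ then has at least $k/20$ admissible values. Hence

$$\mathbb P(G)\ge20^{-n}/10. \tag{8}$$

**Lemma 3.8 (Cancellation).** On $G$, there are coefficients $\alpha_\omega$ with $\alpha_{\mathbf 1}=1$ and $\sum_\omega|\alpha_\omega|\le L:=13^n$ such that

$$\Big|\sum_\omega\alpha_\omega\nu_W(\chi_\omega)\Big|\le B\qquad\text{for all }W\in\mathcal W\text{ with }\mathcal E(W)\le2.$$

*Proof.* **Finite differences.** Take a set of lags $S$ and coefficients $\gamma_\omega$, $\omega\in\{\pm1\}^S$, with $\sum|\gamma_\omega|\le K$ and $K\ge1$. Define

$$\nabla W=\mathbb 1\{y_S=\mathbf 1\}\sum_\omega\gamma_\omega\,W|_{y_S\leftarrow\omega}.$$

Suppose the swaps at $S$ preserve the measure. Then, for any $|\phi|\le1$ not depending on $y_S$,

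$$\mathcal E(\nabla W)\le K^2\mathcal E(W),\qquad\Big|\int(\nabla W)^\circ\phi-\sum_\omega\gamma_\omega\int W^\circ\mathbb 1\{y_S=\omega\}\phi\Big|\le2K^3\mathcal E(W). \tag{9}$$

The first bound follows from $|\nabla W|\le K\max_\omega\big|W|_{y_S\leftarrow\omega}\big|$. For the second, transport all the integrals to $\{y_S=\mathbf 1\}$. No truncation occurs where this maximum is at most $1/K$. The remaining set has measure at most $K^2\mathcal E(W)$, and the integrands differ there by at most $2K$.

**Lag $k$.** Let $P=\nabla W$ with $S=\{k\}$ and $\gamma_{\pm1}=\pm1$. The terms with $i\ge1$ in (5) do not involve $y_k$, so they vanish. Thus $P$ depends only on $(t,y)$. It is a sum of one term per head, equal to a function of $(t,y_k)$ times $\prod_{r=1}^{k-1}w_{h,r}(y_r)$. By (9),

$$\mathcal E(P)\le8,\qquad \Big|\int P^\circ\mathbb 1\{y_R=\omega\}-\nu_W(\chi_\omega)\Big|\le32 .$$

**Diffuse heads.** Put $\xi_h=1/\mu_{h,r_h}\le12$ for diffuse $h$, and $\xi_h=0$ for sharp $h$. Let $\alpha_\omega=\prod_{h:\omega_h=-1}(-\xi_h)$, and let $P'=\nabla P$ with $S=R$ and $\gamma=\alpha$. The term of a diffuse head $h$ acquires the factor $w_{h,r_h}(1)-\xi_hw_{h,r_h}(-1)=0$. So only sharp heads remain in $P'$. Write $\mathcal I(P')=\int\min(|P'|,1)\,d\mathfrak m$. By (9),

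$$\mathcal E(P')\le8L^2,\qquad\Big|\sum_\omega\alpha_\omega\nu_W(\chi_\omega)\Big|\le32L+16L^3+\mathcal I(P'). \tag{10}$$

**Sharp heads.** Call $y$ *typical* if, for every sharp $h$, at least a fifth of the lags in $S_h$ have $y_r=-1$. By Hoeffding's inequality, the atypical set has measure at most $THe^{-k/2000}\le1$. This is where we need the prompt to be short.

Let $X$ be a sum of the terms of $j$ sharp heads, with their factors changed arbitrarily at a set $E$ of at most $2H-j$ lags in $[k-1]$. We prove by induction on $j$ that

$$\mathcal I(X)\le36^j(\mathcal E(X)+1). \tag{11}$$

The case $j=0$ is trivial. Otherwise pick one of the heads, $h$. For $r\in S_h\setminus E$, let

$$X_r=\mathbb 1\{y_r=-1\}\big(X-\mu_{h,r}\,X|_{y_r\leftarrow+1}\big).$$

This removes head $h$, changes one more lag, and satisfies $\mathcal E(X_r)\le2\mathcal E(X)$. Since $\min(|a|/12,1)\le\frac1{12}\min(|a|,1)+\mathbb 1\{|a|>1\}$,

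$$\int\mathbb 1\{y_r=-1\}\min(|X|,1)\,d\mathfrak m\le\mathcal I(X_r)+\tfrac1{12}\mathcal I(X)+\mathcal E(X).$$

Average this over $r\in S_h\setminus E$. We have $|E|\le|S_h|/30$, so a typical $y$ has $y_r=-1$ for at least a sixth of these $r$. The averaged left side is therefore at least $(\mathcal I(X)-1)/6$, and

$$\mathcal I(X)\le12\max_r\mathcal I(X_r)+12\mathcal E(X)+2\le(24\cdot36^{j-1}+12)(\mathcal E(X)+1).$$

This proves (11). Applying it to $P'$ bounds the right side of (10) by $32L+16L^3+9\cdot36^nL^2\le B$. ∎

#### 3.3.5 Completing the Proof

Suppose that $G$ and the event of Lemma 3.7 hold, and that the circuit does not fail. Then $\hat\nu(f)>c_*$ for all $f\in\mathcal F_R$, so

$$\eta\,\hat\nu(\chi_{\mathbf 1})>2c_*+|\hat\nu(\chi_\omega)|\qquad\text{for all }\omega\ne\mathbf 1 .$$

In particular $\hat\nu(\chi_{\mathbf 1})>8B$, and

$$\sum_\omega\alpha_\omega\hat\nu(\chi_\omega)\ge(1-\eta L)\,\hat\nu(\chi_{\mathbf 1})>4B.$$

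But Lemma 3.8 and (7) bound this sum by $B+L\le2B$. The circuit therefore fails, and $G$ holds, with probability at least $\mathbb P(G)/2$.

On this $\mathcal G$-measurable event, each $a\in\mathcal U$ has $D_a\le0$ with conditional probability at least $2^{-n-1}c_*$. In that case $\mathcal T(a,1)\le\mathcal T(a,-1)$, whereas $\pi_u(a,1)-\pi_u(a,-1)=\lambda\eta/(2Q)$. Summing over $a\in\mathcal U$ gives

$$\mathbb E_\pi\mathrm{Risk}_T\ge\frac{\mathbb P(G)}2\cdot\frac Q2\cdot2^{-n-1}c_*\cdot\frac{\lambda\eta}{4Q}.$$

By (8), this is at least $\lambda c^n$. ∎

## 4 Relation to Classical Estimators

For a pattern $M\subseteq[k]$, let $K_M(m)$ count the positions $j>k$ with $y^{(j)}_M=u_M$ and $x_j=m$. Let $K_M=\sum_mK_M(m)$. A *count predictor with $H$ patterns* applies an order-preserving link to

$$s(m)=s_0(m)+\sum_{h=1}^Hc_hK_{M_h}(m).$$

The patterns are fixed. The real coefficients $c_h$ may be any functions of $u$ and of the totals $K_M$, and $s_0$ takes equal values on tokens of equal reference probability. Add-$\alpha$ smoothing, Jelinek–Mercer interpolation, undiscounted back-off and their skip-gram versions all have this form.

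**Proposition 4.1 (The cost of exact matching).** Fix $d\ge2$, and let $k$ be large and $T>k$. There is a prior over balanced $\frac12$-noisy chains on $V_{k^{d+3}}$, each depending on at most $d$ lags, under which every count predictor with

$$1\le H\le\Big(\frac{k}{2d\log T}\Big)^{d-1}$$

patterns has expected risk at least $c^d$.

*Proof.* Follow Section 3.3 with $n=d-1$ and $\lambda=\frac12$. The totals $K_M$ are $\mathcal G$-measurable, so $D_a$ has the form (5) with $W_t=\sum_hc_h\mathbb 1\{y^{(t)}_{M_h}=u_{M_h}\}$. Let $\mathcal W$ be the span of these indicators. The hypotheses of Lemma 3.7 hold. It remains to redefine $G$ and to reprove Lemma 3.8.

Call a pattern *short* if $|M_h|\le\log_4(TH)$, and note that $\log_4(TH)\le d\log_4T$. Let $G$ be the event that $u_k=+1$, $u_R=\mathbf 1$, and no short pattern contains $R$. The last condition fails with probability at most $H\big(d\log_4T/(k-1)\big)^n\le\frac12$. Since $u$ is independent of $R$, we get $\mathbb P(G)\ge4^{-d}/2$.

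Take $\alpha_\omega=\prod_i\omega_i$. Each short pattern ignores a lag of $R$, so its term vanishes from $P'$. The contexts matching some other pattern have total measure at most $TH\cdot(TH)^{-1}=1$. Hence $\mathcal I(P')\le1$, and (10) gives the lemma. ∎

By Theorem 3.1, $d$ soft heads learn the same tasks at polynomial length. Each soft head sums over all patterns at once, and the readout separates these sums by pattern size.

## 5 Beyond Balanced Chains

When the context tokens are dependent, the function $F_u$ in (1) is rational rather than polynomial. Extrapolation still works if its poles stay away from $[0,1]$. The idea comes from Barvinok's (2016) interpolation method for partition functions.

**Definition 5.1 (Regular chains).** Let $\Omega_\Delta=\{\rho\in\mathbb C:\mathrm{dist}(\rho,[0,1])<\Delta\}$. A chain with positive transitions is *$(\Delta,M)$-regular* if every $F_u$ extends analytically to $\Omega_\Delta$ with $\|F_u\|_1\le M$.

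**Theorem 5.2 (Analytic extrapolation).** For each $\Delta>0$ there are $\theta<1$ and $C_\Delta$ with the following property. For all $p$, $k$, $H\ge1$ and $T\ge8k$, one $H$-head circuit achieves

$$\mathrm{Risk}_T\le\frac{M\theta^H}{1-\theta}+\Big(\frac{C_\Delta k}{p_{\min}}\Big)^H\sqrt{\frac{\tau|V|}T}$$

on every $(\Delta,M)$-regular chain.

*Proof.* Let $\varphi$ map $\Omega_\Delta$ conformally onto the unit disc, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ is real on $[0,1]$, and its derivative there is bounded below by a positive constant. Put

$$\theta=\varphi(1),\qquad \zeta_*=\varphi\Big(\frac{p_{\min}}{2k}\Big),\qquad \zeta_h=\frac{h\zeta_*}H\quad(h\in[H]).$$

Use the heads of Section 3.2 with $\rho_h=\varphi^{-1}(\zeta_h)$. Combine them with the Lagrange weights $c_h$ for evaluation at $\theta$ from the nodes $\zeta_h$. As in (3), $\sum|c_h|\le(6/\zeta_*)^H$. Each $w_{\rho_h}$ varies by a factor of at most $(1+1/k)^k$, so Lemma 3.4 applies.

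Hermite's contour formula for $F_u\circ\varphi^{-1}$, on circles of radius tending to one, gives

$$\Big\|\pi_u-\sum_hc_hF_u(\rho_h)\Big\|_1\le\frac M{1-\theta}\prod_h\frac{\theta-\zeta_h}{1-\zeta_h}\le\frac{M\theta^H}{1-\theta}.$$

Conclude with the link of Section 3.2.2. ∎

Call a chain *weakly dependent* if

$$\pi_y(m)=p(m)\Big(1+\sum_{S\subseteq[k]}g_S(m,y_S)\Big),\qquad\sum_S16^{|S|}\|g_S\|_\infty\le\frac16 .$$

Any number of patterns may be present, and they may have any size.

**Proposition 5.3 (Two regular classes).**

(a) Weakly dependent chains are $(\frac12,2)$-regular, and $\tau\le Ck\log(2k)$.

(b) Let $p$ be uniform and $\pi_y(m)=P(m\mid y_\ell)$, for any lag $\ell\le k$ and any transition matrix $P$ with entries at least $\delta>0$. The chain is $(\Delta,2)$-regular with $\Delta$ depending only on $|V|$ and $\delta$, and $\tau\le Ck\log(2k)/\delta$.

The proof is in Appendix D. Part (b) covers the interleaved chains of D'Angelo et al. (2025), who select the lag with three layers when $P$ is fixed. Here two layers suffice, $P$ is unknown as well, and no lag is ever selected.

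**Corollary 5.4 (The value of a head).** There are absolute constants $0<c_1<c_2<1$ such that, on $V_{k^5}$, for large $k$, $1\le H\le k/600$ and $k^{CH}\le T\le e^{k/3000}$,

$$c_1^H\le\inf_{H\text{-head circuits}}\ \sup_{\pi\text{ weakly dependent}}\mathrm{Risk}_T\le Cc_2^H .$$

*Proof.* Theorem 5.2 and Proposition 5.3(a) give the upper bound. For $\lambda=16^{-H-1}/6$, the chains of Theorem 3.2 are weakly dependent, which gives the lower bound. ∎

## 6 Conclusions

Partial context matches change what induction circuits can learn. A single soft head can need an exponential prompt even when only two lags matter. Several soft heads can estimate the smoothed predictor where data are plentiful and continue it to the exact match. For balanced chains, each head adds exactly one order of interaction. For weakly dependent chains, the attainable error falls geometrically with the number of heads.

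## References

- Aitchison, J. and Aitken, C. (1976). Multivariate binary discrimination by the kernel method. *Biometrika*.
- Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.
- Chen, S., Sheen, H., Wang, T. and Yang, Z. (2024a). Training dynamics of multi-head softmax attention for in-context learning. arXiv:2402.19442.
- Chen, S., Sheen, H., Wang, T. and Yang, Z. (2024b). Unveiling induction heads. *NeurIPS*.
- Cui, Y., Ren, J., He, P., Tang, J. and Xing, Y. (2024). Superiority of multi-head attention in in-context linear regression. arXiv:2401.17426.
- D'Angelo, F., Croce, F. and Flammarion, N. (2025). Selective induction heads. *ICLR*; arXiv:2509.08184.
- D'Angelo, F., Yüksel, O. K., Narashiman, S. S. and Flammarion, N. (2026). Induction heads interpolate n-grams. *ICML*; arXiv:2607.02800.
- Edelman, B., Edelman, E., Goel, S., Malach, E. and Tsilivis, N. (2024). The evolution of statistical induction heads. *NeurIPS*.
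- Han, G. and Marcus, B. (2006). Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inform. Theory*.
- He, J., Pan, X., Chen, S. and Yang, Z. (2025). In-context linear regression demystified. arXiv:2503.12734.
- Kotecký, R. and Preiss, D. (1986). Cluster expansion for abstract polymer models. *Comm. Math. Phys.*
- Linial, N., Mansour, Y. and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. *J. ACM*.
- Morris, B. (2008). Improved mixing time bounds for the Thorp shuffle and L-reversal chain. arXiv:0802.0339.
- Nichani, E., Damian, A. and Lee, J. (2024). How transformers learn causal structure with gradient descent. *ICML*.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Olsson, C. et al. (2022). In-context learning and induction heads. *Transformer Circuits Thread*.
- Rajaraman, N., Bondaschi, M., Ramchandran, K., Gastpar, M. and Makkuva, A. (2024). Transformers on Markov data: constant depth suffices. *NeurIPS*.
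- Rajaraman, R., Sundaram, R. and Tesfaye, A. (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
- Schucany, W. and Sommers, J. (1977). Improvement of kernel type density estimators. *JASA*.
- Yu, P., Jiang, H., Bao, Z., Yu, R. and Li, Q. (2025). The effect of attention head count on transformer approximation. arXiv:2510.06662.
- Zavatone-Veth, J. and Pehlevan, C. (2024). Nadaraya–Watson kernel smoothing as a random energy model. arXiv:2408.03769.

## A Overview and Limitations

Appendix B discusses related work. Appendix C proves Lemmas 3.4–3.7, and Appendix D proves Proposition 5.3.

**Limitations.** The upper bounds are constructions that use the reference law $p$. We do not show that training finds them, and we report no experiments. The lower bound assumes a copying first layer, symmetric weights and no MLP. It uses a non-uniform vocabulary of size polynomial in $k$, and we do not know whether the same threshold holds for a fixed vocabulary. The constants are not optimized.

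## B Related Work

**Soft matching.** The closest work is D'Angelo et al. (2026). We take from it the circuit, the soft head, the expansion over non-contiguous patterns and the role of label symmetry. That head is a Nadaraya–Watson estimator with the kernel of Aitchison and Aitken (1976). Zavatone-Veth and Pehlevan (2024) study a single kernel smoother with exponentially many samples. Chen et al. (2024a) observe that one softmax head attenuates the higher-degree components of a target.

**The number of heads.** Rajaraman et al. (2026) prove that $H$ heads in one layer compute parity on $H$ bits but not on $H+1$. Yu et al. (2025) prove parameter lower bounds for retrieval with too few heads. Those results concern representation. Our threshold is statistical, since one exact-match head already learns every chain considered here as $T\to\infty$. For in-context linear regression, Cui et al. (2024) and He et al. (2025) show the benefit of combining heads with opposite signs. In that setting a single head already succeeds at polynomial length.

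**Techniques.** Signed combinations of bandwidths are Richardson extrapolation, applied to kernels by Schucany and Sommers (1977). On balanced chains, our circuit is a form of the low-degree algorithm of Linial et al. (1993). Removing one product per coordinate resembles the substitution method for tensor rank. Lemma 3.5 uses the entropy chain rule in the spirit of Morris (2008). Appendix D adapts the polymer method (Kotecký and Preiss, 1986) and the complex perturbation of contracting filters (Han and Marcus, 2006).

## C Proofs of the Auxiliary Lemmas

### C.1 Proof of Lemma 3.4

Let $Y_j=(x_{j-k},\dots,x_j)$. Its worst-case distance to stationarity after $i$ steps satisfies $d(i)\le2^{-\lfloor i/\tau\rfloor}$. Replacing $u$ by an independent stationary copy therefore changes the expectation by at most $2d(\lceil T/2\rceil)\le C\sqrt{\tau/T}$. So we may treat $u$ as fixed and normalize $\mathbb E_yw_\rho=1$.

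Let $N$ be the average of $w_\rho(y^{(j)})x_j$ over the unmasked keys, of which there are at least $T/4$. Then $\mathbb EN=F_u(\rho)$ and $\hat q_\rho=N/\|N\|_1$. Hence

$$\|\hat q_\rho-F_u(\rho)\|_1\le\big|1-\|N\|_1\big|+\|N-F_u(\rho)\|_1\le2\|N-F_u(\rho)\|_1 .$$

Apply Cauchy–Schwarz to the difference between the joint and product laws of $(Y_0,Y_i)$. For any function $\phi$, this gives $|\mathrm{Cov}(\phi(Y_0),\phi(Y_i))|\le2\sqrt{d(i)}\,\mathbb E\phi^2$. Summing over $i$,

$$\mathrm{Var}\,N(m)\le \frac{C\tau}{T}\,\mathbb E_y[w_\rho^2\,\pi_y(m)].$$

Take square roots and sum over $m$ by Cauchy–Schwarz. ∎

### C.2 Proof of Lemma 3.5

Start from any fixed context. Let $D_t$ be the KL divergence of the law of $(x_t,\dots,x_{t+k-1})$ from $p^{\otimes k}$, and let

$$\Gamma_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x_t\mid x_{t+1},\dots,x_{t+k-1})\,\|\,p\big).$$

Write $\pi=\delta p+(1-\delta)\pi'$, where $\pi'$ is also balanced. A step drawn from $p$ leaves divergence $D_t-\Gamma_t$. A step drawn from $\pi'$ leaves at most $D_t$, by data processing. Convexity gives $D_{t+1}\le D_t-\delta\Gamma_t$.

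By the chain rule,

$$D_t=\sum_{i=0}^{k-1}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x_{t+i}\mid x_{t+i+1},\dots,x_{t+k-1})\,\|\,p\big)\le\sum_{i=0}^{k-1}\Gamma_{t+i},$$

since further conditioning can only increase each term. Thus $D_{t+k}\le(1-\delta)D_t$. Initially $D_t\le k\log(1/p_{\min})$. By Pinsker's inequality, the context has mixed once $D_t\le\frac18$, and the window has mixed one step later. ∎

### C.3 Proof of Lemma 3.6

Let $v=q\sum(W_t^\circ)^2$, and let $X$ be $\sum W_t^\circ I_tb_t$ minus its mean. That mean is at most $c_*$. We have $v/2\le\mathbb EX^2\le v$ and $\mathbb EX^4\le3v^2+4v\le7$. The $(1-v)/q$ indices with $|W_t|>1$ contribute independently of $X$. Call an index *selected* if $I_t=1$.

Suppose $v\ge1/100$. Hölder's inequality bounds $\mathbb EX^-=\frac12\mathbb E|X|$ below by a constant, and the Paley–Zygmund inequality gives $\mathbb P(X\le-c)\ge c$. No large index is selected with probability at least $(1-q)^{1/q}\ge\frac14$.

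Suppose $v<1/100$. Chebyshev's inequality gives $\mathbb P(X\le\frac12)\ge0.96$. With probability at least $0.99\cdot\frac14\cdot\frac14$, exactly one large index is selected and it contributes less than $-1$.

In both cases, a small enough $c_*$ gives the claim. ∎

### C.4 Proof of Lemma 3.7

Consider the hyperplanes $W(t,y,y')=i/T$ in $\mathcal W$, for all $(t,y,y')$ and all integers $|i|\le T$. There are $N\le T|V|^{2k}(2T+1)$ of them, and they produce at most $(2N+1)^H$ sign patterns. For two functions with the same pattern, both $W^\circ$ and $\min(W^2,1)$ differ by at most $2/T$ everywhere. Each sum and integral in the lemma then differs by at most $2q$. Fix one representative of each pattern.

For a representative, each of the $2^n+1$ sums has the form $\sum_tX_t$, and its mean is the corresponding integral. Moreover $|X_t|\le q$ and $\sum_t\mathbb EX_t^2\le q\,\mathcal E(W)$. The variable $X_t$ depends only on the seeds at times $t-2k,\dots,t+k$, none of which has been conditioned on. The terms within a residue class modulo $3k+1$ are therefore independent.

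Apply Bernstein's inequality to each residue class and take a union bound. With probability at least $\frac12$, all deviations are at most

$$(3k+1)\Big(\sqrt{2q\,\mathcal E(W)\,\ell}+2q\ell\Big),\qquad\ell=\log\big(4(3k+1)(2^n+1)(2N+1)^H\big)\le CHk\log Q.$$

Since $Q\ge k^4H$,

$$k^2q\ell\le \frac{Ck^3H\log Q}{Q}\le \frac{C\log(k^4H)}{k}\longrightarrow0 .$$

Adding the approximation errors proves the lemma for large $k$. ∎

## D Proof of Proposition 5.3

Couple two copies of the chain optimally at each step. Every $k$ steps, the largest probability of disagreement at a position of the context shrinks by a factor $\sum_S|S|\|g_S\|_\infty\le\frac16$ in (a), and by a factor $1-\delta$ in (b). A union bound over the window gives the bounds on $\tau$.

### D.1 Weakly Dependent Chains

Run the chain on sites $1,\dots,N$, starting from $p^{\otimes k}$, and let the last $k$ sites form $y$. A *term* $e=(t,S)$, with $t>k$, has support $\{t\}\cup(t-S)$ of size $|e|=|S|+1$. Its function is $g_e=g_S(x_t,x_{t-S})$. The density of the chain against $p^{\otimes N}$ is $\sum_E\prod_{e\in E}g_e$, summed over sets $E$ of terms with distinct times.

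Multiplying by $w_\rho$ replaces $p$ at each of the last $k$ sites by $(1-\rho)p+\rho\delta_{u_r}$. For $\rho\in\Omega_{1/2}$, this complex measure has mass one and total variation norm at most two. Let $Z(\Lambda)$ be the integral of the sum above, restricted to terms supported in $\Lambda$. Put $a_e=4^{|e|}\|g_e\|_\infty$.

**Connected sets.** Call a set of terms connected if their supports are linked by overlaps. We claim that, for each site $i$,

$$\sum_E\prod_{e\in E}a_e\le2, \tag{12}$$

where $E$ is empty, or is connected and covers $i$. Such a set consists of its terms containing $i$, together with at most one smaller connected set attached at each of their other sites. Induction on the maximal number of terms bounds the sum by

$$\prod_{e\ni i}\big(1+2^{|e|-1}a_e\big)\le\exp\Big(\sum_S(|S|+1)\,2^{|S|}4^{|S|+1}\|g_S\|_\infty\Big)\le\exp(2/3)<2.$$

**No zeros.** We show by induction on $|\Lambda|$ that $|Z(\Lambda)|\ge\frac12|Z(\Lambda\setminus i)|>0$ for $i\in\Lambda$. Separating the component that covers $i$ gives

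$$Z(\Lambda)-Z(\Lambda\setminus i)=\sum_{E}\Big(\int\prod_{e\in E}g_e\Big)Z(\Lambda\setminus\mathrm{supp}\,E).$$

Here $E$ ranges over the connected sets in $\Lambda$ that cover $i$ and have distinct times. The integral has modulus at most $2^{|\mathrm{supp}\,E|}\prod\|g_e\|_\infty$. By induction, the last factor has modulus at most $2^{|\mathrm{supp}\,E|-1}|Z(\Lambda\setminus i)|$. By (12) without the empty set, the whole sum has modulus at most $\frac12|Z(\Lambda\setminus i)|$.

**Expectations.** Let $\phi$ depend on a set $X$ of sites. Separating the components that meet $X$ in the same way bounds the normalized expectation of $\phi$ by $4^{|X|}2^{|X|}\|\phi\|_\infty$. The finite-$N$ version of $F_u$ is therefore analytic on $\Omega_{1/2}$, with norm at most $1+\sum_S8^{|S|}\|g_S\|_\infty\le2$. By mixing, it converges to $F_u$ on $[0,1]$ as $N\to\infty$. Vitali's theorem gives the extension. ∎

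### D.2 Chains with One Unknown Lag

The process consists of $\ell$ independent interleaved copies of the chain $P$. Only one copy enters (1). Thus $F_u(\rho)$ is obtained from the stationary law of $P$ by a sequence of filter updates followed by normalization. In logarithmic coordinates $a$, taken modulo constants, each update is

$$\Phi_\rho(a)_m=\log\sum_ve^{a_v}\big(1-\rho+\rho|V|\,\mathbb 1\{v=u_r\}\big)P(m\mid v).$$

Write $\mathrm{osc}\,a=\max a-\min a$, and let $\mathcal K$ be the compact set of real $a$ with $\mathrm{osc}\,a\le\log(1/\delta)+1$. For $a\in\mathcal K$ and $\rho_0\in[0,1]$, we have $\mathrm{osc}\,\Phi_{\rho_0}(a)\le\log(1/\delta)$. The Jacobian $D\Phi$ in $a$ is a stochastic matrix whose rows all dominate $\delta$ times a common distribution. It therefore contracts $\mathrm{osc}$ by the factor $1-\delta$.

Let $a'$ be real with $\mathrm{osc}\,a'\le\epsilon$, and let $|\rho-\rho_0|\le\epsilon^2$. By Taylor's theorem and compactness,

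$$\Phi_\rho(a+ia')=\Phi_{\rho_0}(a)+i\,D\Phi\,a'+O(\epsilon^2),$$

with a constant depending only on $|V|$ and $\delta$. For small $\epsilon$, every update is therefore analytic on the set $\{a+ia':a\in\mathcal K,\ \mathrm{osc}\,a'\le\epsilon\}$ and maps it into itself. The starting point lies in this set. The normalized exponential of any of its points has $\ell_1$ norm at most $1/\cos\epsilon\le2$. This proves regularity with $\Delta=\epsilon^2$. ∎
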